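# The Critical Radius for Local Recovery in Two-Cluster Labeled Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the labeled stochastic block model, an algorithm sees a sparse random graph and the true labels of a fraction $p$ of its nodes. Kanade, Mossel and Schramm showed that above the Kesten–Stigum threshold, any fixed $p>0$ lets a local algorithm predict labels better than chance. We determine how far a node must look when labels are polynomially scarce.

Consider two symmetric assortative clusters with fixed average degree $d$ and edge correlation $0<\lambda<1$, where $\theta=d\lambda^2>1$. Let $p=n^{-\alpha}$ with $0<\alpha<1$, and place no limit on computation. We show that the best probability of predicting a node's true label from its neighborhood jumps from $1/2$ to the global optimum at radius
$$\min\{\alpha\log_\theta n,\ \ (1-\alpha)\log_\theta n+(2\alpha-1)\log_d n,\ \ \log_d n\}.$$
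The transition window has bounded width if $d\lambda^4\neq1$, and width $O(\log\log n)$ if $d\lambda^4=1$. Only the first term is predicted by the usual tree approximation. The second is strictly smallest exactly when $d\lambda^4>1$ and $\alpha>1/2$, and then the cycles in a neighborhood of sublinear size make up for missing labels. The same results hold for noisy labels of correlation $\sqrt p$.

## 1 Introduction

The stochastic block model [12] is a standard test case for clustering algorithms. In its two-cluster form, each of $n$ nodes receives a uniformly random label $\sigma_v\in\{\pm1\}$. Two nodes are joined with probability $a/n$ if their labels agree and $b/n$ if they differ. We fix $a>b>0$ and write
$$d=\frac{a+b}{2},\qquad \lambda=\frac{a-b}{a+b},\qquad \theta=d\lambda^2 .$$

Decelle et al. [8] predicted that a partition correlated with the clusters can be found exactly when $\theta>1$. Mossel, Neeman and Sly [16] proved the negative half. The positive half is due to Massoulié [15] and to Mossel, Neeman and Sly [18]. We assume $\theta>1$ throughout.

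### 1.1 The labeled stochastic block model

In the labeled model, each node's label is also revealed with probability $p$. Kanade, Mossel and Schramm [13] showed that this changes what *local* algorithms can do. Without labels, no algorithm that classifies each node from a neighborhood of radius $o(\log n)$ beats guessing. With any fixed $p>0$, some local algorithm does [13, Proposition 4]. If $\theta$ is large, local algorithms even attain the optimal accuracy as $p\to0$ [13, Proposition 3].

Mossel and Xu [19] studied local optimality with noisy labels, and Yu and Polyanskiy [22] removed the need for large $\theta$. Cai, Liang and Rakhlin [7] analyzed message passing with few revealed labels, and Zhang, Moore and Zdeborová [23] gave cavity-method predictions. Recently, Baranwal [5] quantified the value of additional depth for a message-passing rule with node information of fixed strength.

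### 1.2 The cost of having few labels

As labels become rarer, a node has to look farther. The analyses above replace its neighborhood by a tree. On a tree the required depth is $\log_\theta(1/p)$. A bound of Evans et al. [10] rules out much smaller depths, and counting the revealed labels works at larger ones.

However, neighborhoods stop being trees at radius $\frac12\log_d n$, which is only half the typical distance in the graph. Beyond that radius they contain many cycles, and each cycle carries information about the labels. This leaves two questions.

**Question 1.** *If $p=n^{-\alpha}$, what is the smallest radius at which a local algorithm beats guessing? How much more is needed for optimal accuracy?*

**Question 2.** *Can cycles reduce this radius while the neighborhood is still a vanishing fraction of the graph?*

### 1.3 Our results

Fix $0<\alpha<1$, let $p=n^{-\alpha}$, and define
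$$r_1=\alpha\log_\theta n,\qquad r_2=(1-\alpha)\log_\theta n+(2\alpha-1)\log_d n,\qquad r_3=\log_d n .$$
The *critical radius* is $r^*=\min\{r_1,r_2,r_3\}$. As in Propositions 3 and 4 of [13], accuracy is the probability of outputting a node's true label, with no global change of sign allowed. Computation is unrestricted.

**Theorem 1 (Informal version).** *For two clusters with $\theta>1$, if $r-r^*\to\infty$, then an algorithm of radius $r$ is asymptotically as accurate as the best global algorithm.*

**Theorem 2 (Informal version).** *In the same model, if $r^*-r\to\infty$, then no algorithm of radius $r$ asymptotically beats guessing. When $d\lambda^4=1$ we also require $d^r\log n=o(n)$.*

The identities
$$r_2-r_1=(1-2\alpha)(\log_\theta n-\log_d n),\qquad r_2-r_3=(1-\alpha)(\log_\theta n-2\log_d n)$$
divide the parameters into three cases.

| Case | Parameters | $r^*$ | Method that attains it |
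|---|---|---|---|
| I | $\alpha\le\frac12$ and $\alpha<\log_d\theta$ | $r_1$ | Count the revealed labels |
| II | $\alpha>\frac12$ and $d\lambda^4>1$ | $r_2$ | Cluster whole branches by the edges between them |
| III | $\alpha\ge\log_d\theta$ and $d\lambda^4\le1$ | $r_3$ | Cluster most of the giant component |

So the answer to Question 2 is yes in Case II, where the tree prediction is wrong by a multiple of $\log n$. For example, let $d=16$, $\lambda^2=1/2$ and $\alpha=2/3$. The tree predicts radius $\frac{8}{36}\log_2n$ and the typical distance is $\frac9{36}\log_2 n$, but the critical radius is $\frac7{36}\log_2 n$.

When $d\lambda^4<1$ the answer is no. In Case III a node must then see a constant fraction of the graph, although much smaller neighborhoods already contain polynomially many revealed labels.

To our knowledge, earlier results on local recovery with labels stay within the tree-like range. All of Cases II and III, and the part of Case I with $\alpha>\frac12\log_d\theta$, lie outside it.

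Both theorems also cover the noisy labels proposed in [13], where each node shows its true label with probability $\delta$ and a uniform label otherwise. One sets $p=\delta^2$.

### Open Problems

The main question left open is the critical radius for three or more clusters. Our lower bound uses a contraction coefficient that is specific to binary labels.

When $d\lambda^4=1$ and $\alpha\ge1/2$, our bounds differ by $\log_d\log n$. We also do not determine the accuracy inside the transition window.

Finally, our algorithm for Case II uses exhaustive optimization over data from the whole neighborhood. Can an efficient algorithm that passes short messages reach the same radius?

## 2 Model

### 2.1 Stochastic Block Model

The labels $\sigma_u$, $u\in[n]$, are independent fair signs. Given $\sigma$, the adjacency variables $A_{uu'}$ of $G$ are independent with means $\frac dn(1+\lambda\sigma_u\sigma_{u'})$. We write $\sigma(U)=\sum_{u\in U}\sigma_u$. The subgraph induced by the nodes within distance $r$ of $v$ is $G_r(v)$, and $\partial G_r(v)$ is the set of nodes at distance exactly $r$. "With high probability" (w.h.p.) means with probability $1-o(1)$.

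**Labeled Block Model.** Each node has a *reliability* $\delta_u\in[0,1]$. The reliabilities are i.i.d., independent of $(G,\sigma)$, and satisfy
$$\mathbb E\,\delta_u^2=p=n^{-\alpha}.$$
Independently for each node, let $\tilde\sigma_u=\sigma_u$ with probability $(1+\delta_u)/2$, and $\tilde\sigma_u=-\sigma_u$ otherwise. The algorithm sees the *hint* $y_u=\delta_u\tilde\sigma_u$. Revealed labels correspond to $\delta_u\in\{0,1\}$, and noisy labels to constant $\delta_u$. Given $(G,\sigma)$, the hints are independent, with
$$\mathbb E[y_u\mid G,\sigma]=p\sigma_u,\qquad \mathbb E[y_u^2\mid G,\sigma]=p. \tag{1}$$

**Local Algorithms.** The *view* of $v$ is the rooted graph $G_r(v)$ with its hints, up to isomorphism. An $r$-local algorithm knows $n,a,b,p$ and computes a guess $\hat\sigma_v$ from the view and independent randomness. Let $\mathrm{acc}(r)$ be the largest possible value of $\Pr[\hat\sigma_v=\sigma_v]$. Node names would not increase it, because the model is invariant under renaming. Let $\mathrm{acc}_{\rm glob}$ be the corresponding value when all of $G$ and all hints are available.

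### 2.2 Information Flow on Trees

**Broadcast Process.** Let $T$ be a Galton–Watson tree with root $\rho$ and $\mathrm{Poisson}(d)$ offspring. Write $T_\ell$ for its truncation at depth $\ell$ and $\partial T_\ell$ for its nodes of depth $\ell$. The label $\tau_\rho$ is a fair sign, and each child copies its parent's label with probability $(1+\lambda)/2$. The survival probability $\zeta>0$ satisfies $1-\zeta=e^{-d\zeta}$ and $d(1-\zeta)<1$.

Since $\theta>1$, the martingales
$$d^{-j}|\partial T_j|\qquad\text{and}\qquad (d\lambda)^{-j}\,\tau_\rho\,\tau(\partial T_j)$$
converge in $L^2$ to limits $V$ and $W$. Both limits have mean 1, and $\Pr[V>0]=\zeta$ [3, 14].

**Reconstruction.** Let $\frac12+\mathsf T^*$ be the limit, as $\ell\to\infty$, of the best probability of guessing $\tau_\rho$ from $T_\ell$ and the labels on $\partial T_\ell$. For $\theta>1$ we have $\mathsf T^*>0$ [10]. The following was proved for large $\theta$ in [17] and in general in [22].

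**Proposition 1 ([22]).** *Let $\theta>1$ and $0<\kappa\le1$. If each label on $\partial T_\ell$ is multiplied by an independent sign of mean $\kappa$, the best probability of guessing $\tau_\rho$ still tends to $\frac12+\mathsf T^*$.*

## 3 Recovery above the critical radius

**Theorem 1.** *Fix $a>b>0$ with $\theta>1$, and fix $0<\alpha<1$. If $r-r^*\to\infty$, then $\mathrm{acc}(r)$ and $\mathrm{acc}_{\rm glob}$ both tend to $\frac12+\mathsf T^*$.*

We first explain where $r_2$ comes from. Take $K\approx d^t$ nodes at distance $t$ from $v$, and grow a branch of depth $h$ from each. A branch has about $d^h$ leaves, whose labels sum to about $\pm(d\lambda)^h$. The number of edges between two leaf sets is a noisy measurement of the product of their signs, with signal-to-noise ratio $\theta^{2h}/n$. Such counts are the basis of the sphere comparison algorithm of Abbe and Sandon [2].

In Case II a single comparison is nearly worthless. Together, however, the comparisons form a clustering problem on $K$ branches, which can be solved up to sign once $K\theta^{2h}\gg n$. The hints are then needed only to fix one sign, which takes $pK\theta^h\gg1$. Making both conditions tight gives $t+h=r_2$.

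To reach optimal accuracy we follow [17]: we obtain independent weak guesses on the boundary of a small ball and apply Proposition 1. Fix $\ell$, and toss a fair coin to make each node of $\partial G_\ell(v)$ either a *scout* or a *target*. Scouts are used to build a reference clustering, against which the targets are classified.

Until the proof of Theorem 1, we condition on $G_\ell(v)$, with its labels and coin tosses, being isomorphic to a given finite labeled tree with $q$ scouts. This event has probability bounded away from zero. Put $U_0=[n]\setminus G_\ell(v)$. Given $\sigma$ and $G_\ell(v)$, the pairs inside $U_0$ and those between $\partial G_\ell(v)$ and $U_0$ are *unexamined*: they are independent and have their original edge probabilities.

An *exploration of depth $h$ from $x\notin U$ in $U$* sets $L_0=\{x\}$ and lets $L_{j+1}$ be the set of nodes in $U\setminus(L_1\cup\dots\cup L_j)$ with a neighbor in $L_j$. Its *frontier* is $F_x=L_h$. We run explorations one after another, starting with $U=U_0$ and removing visited nodes from $U$ each time. A pair of frontier nodes stays unexamined unless one of them later starts an exploration. For fixed $0<\eta<1$, call an exploration *admissible* if
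$$d^h\le n^{1-\eta},\qquad |U|\ge n-n^{1-\eta},\qquad |\sigma(U)|\le\lambda^hn^{1-\eta}.$$

The first lemma, proved in Appendix A.1, says that frontiers behave as they do on the tree, even past the tree-like range.

**Lemma 1.** *Condition on $\sigma$, and consider any sequence of admissible explorations on unexamined pairs. Then $\mathbb E|L_j|=O(d^j)$ and $\mathbb E\,\sigma(L_j)^2=O((d\lambda)^{2j})$, uniformly in $j\le h$. If $h\to\infty$, then*
$$\big(d^{-h}|F_x|,\ (d\lambda)^{-h}\sigma_x\,\sigma(F_x)\big)\to(V,W)\quad\text{in distribution.}$$

Since the sequence is arbitrary, the convergence is uniform over admissible choices of $\sigma$, $U$ and $x$.

**Lemma 2.** *Suppose that $d^{t+h}\le n^{1-4\eta}$ and that $U$ initially misses $O(1)$ nodes. Run $O(1)$ explorations of depth $t$, followed by $O(d^t)$ of depth $h$. Then w.h.p. all are admissible.*

*Proof.* Initially $|\sigma(U)|\le\sqrt n\log n$ w.h.p. For $j\in\{t,h\}$ we have $\lambda^j\ge d^{-j/2}$, so $\lambda^jn^{1-\eta}\ge n^{1/2+\eta}$.

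Consider the explorations before the first inadmissible one. By Lemma 1 they visit $O(n^{1-4\eta})$ nodes in expectation. The expected total absolute change in $\sigma(U)$ is $O((d\lambda)^t)=O(\lambda^tn^{1-4\eta})$ during the first phase. Over both phases it is $O(d^t(d\lambda)^h)=O(\lambda^hn^{1-4\eta})$. By Markov's inequality, w.h.p. none of these quantities is large enough to cause an inadmissible exploration. ∎

Below, $w\to\infty$ is an integer sequence with $w\le\log\log n$, growing slowly enough that all visited nodes lie in $G_r(v)$. In Cases I and II the ratio $r^*/r_3$ is a constant less than 1, so Lemma 2 applies for some $\eta>0$.

In Case I, take $t=0$ and $h=\lceil r_1\rceil+w$. Explore to depth $h$ from each target $x$, and put
$$\hat W_x=\frac1{p(d\lambda)^h}\sum_{u\in F_x}y_u .$$

In Case II we use Algorithm 1. Its constant $C_0$ is chosen so that $\Pr[V<C_0,\ |W|>\frac12]>0$, which is possible because $\mathbb EW=1$.

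> **Algorithm 1.**
> **Parameters:** $h=\lceil(1-\alpha)\log_\theta n\rceil$, $\ K=\lceil wn^{2\alpha-1}\rceil$, $\ t=\lceil\log_dK\rceil+w$.
>
> 1. Explore to depth $t$ from each scout. If no frontier has at least $K$ nodes, give up. Otherwise choose $K$ nodes of one frontier and call them *hubs*.
> 2. Explore to depth $h$ from each hub and then from each target. Discard the hubs whose frontiers have more than $C_0d^h$ nodes. Let $S$ be the union of the frontiers of the remaining hubs.
> 3. Among all $\xi\in\{\pm1\}^S$ that are constant on each frontier, choose one maximizing
> $$\Phi(\xi)=\sum_{\{u,u'\}\subseteq S}\Big(A_{uu'}-\frac dn\Big)\xi_u\xi_{u'}.$$
> 4. Put $\hat\Lambda=p^{-1}\sum_{u\in S}\xi_uy_u$. For each target $x$, return
> $$\hat W_x=\frac{n}{\hat\Lambda\,(d\lambda)^{h+1}}\sum_{u\in F_x,\ u'\in S}\Big(A_{uu'}-\frac dn\Big)\xi_{u'},$$
> or $0$ if $\hat\Lambda=0$.

The algorithm uses radius $\ell+t+h=r_2+O(w)$.

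**Lemma 3.** *Algorithm 1 gives up with probability at most $(1-\zeta)^q+o(1)$. In Case I, and in Case II when the algorithm does not give up, each target satisfies*
$$\hat W_x-(d\lambda)^{-h}\sigma(F_x)\to0\quad\text{in probability.}$$

*Proof.* By Lemma 2 we may ignore the event that some exploration is inadmissible.

In Case I, (1) shows that the difference has conditional mean zero and conditional variance at most $|F_x|/(p(d\lambda)^{2h})$. This has expectation $O(1/(p\theta^h))=o(1)$.

Now consider Case II. The parameters satisfy
$$K\theta^{2h}\ge wn,\qquad pK\theta^h\ge w. \tag{2}$$
Since $K/d^t\to0$, Lemma 1 shows that each scout produces a large enough frontier with conditional probability at least $\zeta-o(1)$. This proves the first assertion.

Again by Lemma 1, each hub $i$ is retained and has $|\sigma(F_i)|\ge\frac12(d\lambda)^h$ with conditional probability bounded below. Hence for some $c>0$, w.h.p.
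$$\Lambda_0:=\sum_{i\text{ retained}}|\sigma(F_i)|\ge cK(d\lambda)^h,\qquad |S|\le C_0Kd^h. \tag{3}$$

Condition on $\sigma$ and all the explorations. The pairs used in steps 3 and 4 are unexamined, and the two steps use disjoint sets of pairs. We analyze step 3 by a union bound, as in [11]. For fixed $\xi$,
$$\mathbb E\,\Phi(\xi)=\frac{d\lambda}{2n}\big(\langle\xi,\sigma_S\rangle^2-|S|\big),\qquad \operatorname{Var}\Phi(\xi)\le\frac{a|S|^2}n .$$
There are at most $2^K$ candidates. By Bernstein's inequality, w.h.p. all of them satisfy
$$|\Phi(\xi)-\mathbb E\,\Phi(\xi)|=O\big(|S|\sqrt{K/n}+K\big).$$
The largest value of $\langle\xi,\sigma_S\rangle$ over the candidates is $\Lambda_0$. Let $\Lambda$ be its value at the maximizer of $\Phi$. Using (2), (3) and $(d\lambda)^{2h}=d^h\theta^h$, we get
$$1-\frac{\Lambda^2}{\Lambda_0^2}=O\left(\sqrt{\frac n{K\theta^{2h}}}+\frac n{Kd^h\theta^h}\right)=o(1).$$

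The choice of $\xi$ did not use the hints. By (1), $\hat\Lambda/\Lambda$ therefore has conditional mean 1 and variance at most $|S|/(p\Lambda^2)=O(1/(pK\theta^h))=o(1)$.

Finally, the sum defining $\hat W_x$ has conditional mean $\frac{d\lambda}n\sigma(F_x)\Lambda$ and variance at most $a|F_x||S|/n$. So $(\hat\Lambda/\Lambda)\hat W_x$ has mean $(d\lambda)^{-h}\sigma(F_x)$ and variance
$$O\left(\frac{n|F_x||S|}{\Lambda^2(d\lambda)^{2h}}\right)=O\left(\frac{|F_x|}{d^h}\cdot\frac n{K\theta^{2h}}\right).$$
This tends to zero in probability by (2). Since $(d\lambda)^{-h}\sigma(F_x)$ is tight, the lemma follows. ∎

In Case III the reference clustering comes from the robust recovery algorithm of Ding, d'Orsi, Nasser and Steurer [9]. A ball misses the small components of the graph, so these have to be simulated. This is done in Appendix A.2, which proves the next lemma.

**Lemma 4.** *There is $c_1>0$, depending only on $a$ and $b$, with the following property. Let $H$ be the block model with $O(1)$ specified nodes deleted, let $z$ be a specified node of $H$, and let $s-\log_dn\to\infty$. From the ball $B=H_s(z)$, without hints, a randomized procedure computes $\xi\in[-1,1]^B$ with $\sum_u\xi_u=0$ and*
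$$\Pr\big[\,|B|\ge\zeta n/2\ \text{ and }\ |\langle\xi,\sigma_B\rangle|<c_1n\,\big]\to0 .$$

We can now produce the weak guesses in all three cases.

**Proposition 2.** *Suppose $r-r^*\to\infty$. There is $\kappa>0$, depending only on $a,b,\alpha$, and an $r$-local procedure giving each target $x$ a guess $g_x\in\{\pm1\}$, with the following property. The joint law of the products $g_x\sigma_x$ is within total variation distance $(1-\zeta)^q+o(1)$ of that of independent signs of mean $\kappa$.*

*Proof.* For Cases I and II, let $\psi(z)=\max\{-1,\min\{1,z/C_1\}\}$. As $C_1\to\infty$ we have $C_1\mathbb E\psi(W)\to\mathbb EW=1$, so we can fix $C_1$ with $\kappa=\mathbb E\psi(W)>0$. Let the $g_x$ be independent signs with means $\psi(\hat W_x)$.

Apply Lemma 1 to the targets in turn, and then Lemma 3. Conditionally on not giving up, the variables $\sigma_x\hat W_x$ converge jointly to independent copies of $W$. The claim follows because $\psi$ is odd, bounded and continuous.

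For Case III, let $H=G[U_0]$ and $s=r-\ell-1$. Given $G_\ell(v)$ and its labels, the labels on $U_0$ are i.i.d. with mean $O(1/n)$. Their joint law has relative entropy $O(1/n)$ from uniform, so up to an $o(1)$ error we may treat $H$ as in Lemma 4.

By the results of Bollobás, Janson and Riordan [6, Sections 3 and 9], the largest component $\mathcal C$ of $H$ satisfies, w.h.p.,
$$|\mathcal C|=(\zeta+o(1))n,\qquad \sigma(\mathcal C)=o(n),\qquad\text{all other components have size }o(n). \tag{4}$$
Each scout therefore has a neighbor in $\mathcal C$ with probability $1-e^{-d\zeta}+o(1)=\zeta+o(1)$, independently given $(H,\sigma)$.

Choose a neighbor $z\in U_0$ of a scout with $|H_s(z)|\ge\zeta n/2$, and give up if there is none. Appendix A.2 begins by showing that w.h.p. all but $o(n)$ nodes of $\mathcal C$ have balls this large. So we give up with probability at most $(1-\zeta)^q+o(1)$.

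A given node is adjacent to a scout with conditional probability at most $qa/n$. By a union bound, w.h.p. the bad event of Lemma 4 occurs for no neighbor of a scout. We thus obtain $\xi$, extended by zero to $U_0$, such that $\Lambda=\sum_u\xi_u\sigma_u$ has $|\Lambda|\ge c_1n$.

By (1) and $np\to\infty$, the estimate $\hat\Lambda=p^{-1}\sum_u\xi_uy_u$ equals $\Lambda+o(n)$ w.h.p. Then $\xi'=c_1n\xi/(2\hat\Lambda)$ has entries in $[-1,1]$, sums to zero, and satisfies $\sum_u\xi'_u\sigma_u=(c_1/2+o(1))n$.

If a target $x$ has exactly one neighbor $u$ in $U_0$, let $g_x$ have mean $\xi'_u$. Otherwise let $g_x$ be a fair sign. The probability that $u$ is the only such neighbor is $(1+o(1))e^{-d}\frac dn(1+\lambda\sigma_x\sigma_u)$, uniformly in $u$. Hence $g_x\sigma_x$ has conditional mean $\kappa+o(1)$, where $\kappa=e^{-d}d\lambda c_1/2$. Different targets use disjoint unexamined pairs, so their guesses are conditionally independent. ∎

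*Proof of Theorem 1.* For fixed $\ell$, the labeled ball $G_\ell(v)$ converges in total variation to the labeled tree $T_\ell$ [16]. Give the targets the guesses of Proposition 2, give the scouts fair signs, and forget which nodes were which. Up to total variation error
$$\mathbb E\big[(1-\zeta/2)^{|\partial T_\ell|}\,;\ \partial T_\ell\ne\emptyset\big]+o(1),$$
we now have the boundary labels multiplied by independent signs of mean $\kappa/2$. The expectation tends to zero as $\ell\to\infty$, since $|\partial T_\ell|$ tends to $0$ or $\infty$ almost surely. Apply the optimal tree estimator, and let $n\to\infty$ and then $\ell\to\infty$. Proposition 1 gives $\liminf\mathrm{acc}(r)\ge\frac12+\mathsf T^*$.

For the reverse inequality we argue as in [13, 17]. Give a global algorithm all true labels outside $G_{\ell-1}(v)$. The posterior of the remaining labels is a product of three kinds of factors:

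- edge factors $1+\lambda\sigma_u\sigma_{u'}$;
- hint factors $1+y_u\sigma_u$;
- a factor $\exp O\big(|G_\ell(v)|\,(|\sigma([n])|+|G_\ell(v)|)/n\big)$ from the non-edges.

The last two kinds are $1+o(1)$ w.h.p., which leaves the tree posterior. Letting $\ell\to\infty$ gives $\limsup\mathrm{acc}_{\rm glob}\le\frac12+\mathsf T^*$. ∎

## 4 Impossibility below the critical radius

**Theorem 2.** *Fix $a>b>0$ with $\theta>1$, and fix $0<\alpha<1$. Suppose $r^*-r\to\infty$. If $d\lambda^4=1$, suppose also that $d^r\log n=o(n)$. Then $\mathrm{acc}(r)\to\frac12$.*

We use the information-percolation method of Polyanskiy and Wu [21] and Abbe and Boix-Adserà [1]. Applied directly to the block model, the method does not give the sharp constant $\theta$ [21, Section 5.3]. It also does not account for the fact that the observed ball is selected by the graph.

We avoid both problems by generating the view from an exact broadcast tree in which some nodes are identified at random. The resulting percolation can have large clusters. We bound those that start near the root by their total size, and show that connections through the others are subcritical.

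The first step is to make the clusters equal in size. The *balanced model* has node set $\{\pm1\}\times[m]$, where $m=\lceil n/2\rceil$ and the first coordinate is the label. Its edge probabilities are still $a/n$ and $b/n$, and $v$ is uniformly random.

**Lemma 5.** *If $d^r=o(n)$, the joint laws of $\sigma_v$ and the view of $v$ in the original and balanced models are at total variation distance $o(1)$.*

*Proof.* Choose $N$ and $\Delta$ with $d^r\ll N\ll n$, $\Delta\gg\sqrt n$ and $N\Delta^2=o(n^2)$. In the original model the expected number of paths of length $j$ from $v$ is at most $d^j$, so $|G_r(v)|\le N$ w.h.p. Also, w.h.p. both cluster sizes are within $\Delta$ of $m$. Condition on such sizes and on $\sigma_v$.

Generate the labeled ball breadth first, one node at a time and without names, stopping if more than $N$ nodes are found. Edges between nodes already found, and hints, have the same conditional law in both models. The only difference is in the number of new neighbors with each label. This is $\mathrm{Bin}(k,\pi)$ in one model and $\mathrm{Bin}(k',\pi)$ in the other, where $\pi\in\{a/n,b/n\}$, $k,k'\ge n/3$ and $|k-k'|\le\Delta$.

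Let $\mathsf H^2(P,Q)=1-\sum\sqrt{PQ}$ be the squared Hellinger distance. We have
$$\mathsf H^2(\mathrm{Bin}(k,\pi),\mathrm{Poisson}(k\pi))\le k\pi^2,\qquad \mathsf H^2(\mathrm{Poisson}(k\pi),\mathrm{Poisson}(k'\pi))\le\tfrac\pi2(\sqrt k-\sqrt{k'})^2 .$$
By the triangle inequality for $\mathsf H$, each draw has $\mathsf H^2=O(\Delta^2/n^2)$, whatever the history. There are at most $2N$ draws, so the two stopped processes satisfy
$$1-\mathsf H^2\ge(1-O(\Delta^2/n^2))^{2N}=1-o(1).$$
Since the original process is w.h.p. not stopped, the lemma follows. ∎

Next we represent the balanced model on a tree, using random marks as Norros and Reittu [20] do. Put
$$a'=-m\log(1-a/n),\qquad b'=-m\log(1-b/n),\qquad d'=a'+b',\qquad \lambda'=\frac{a'-b'}{a'+b'} .$$
Then $d'=d+O(1/n)$ and $\lambda'=\lambda+O(1/n)$.

Let $(T',\tau)$ be the broadcast tree with parameters $d',\lambda'$, truncated at depth $r+1$. Give every node $x$ its own hint and an independent uniform *mark* $k_x\in[m]$. Let $\mathcal D$ consist of $T'$, the marks, the hints, and the products $\tau_x\tau_{x'}$ for all pairs with $k_x=k_{x'}$.

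**Lemma 6.** *There is a function $f$ such that $(\tau_\rho,f(\mathcal D))$ has the joint law of $\sigma_v$ and the view of $v$ in the balanced model.*

*Proof.* Map each tree node $x$ to $\varphi(x)=(\tau_x,k_x)$. Declare the root *live*, and process the live nodes of depth at most $r$ in breadth-first order.

To process $x$, consider each graph node $u$ other than the images of $x$ and of previously processed nodes. Join $\varphi(x)$ to $u$ if some child of $x$ has image $u$. If $u$ is not yet the image of a live node, declare the first such child live.

By Poisson splitting, the numbers of children of $x$ with the various images are independent given the past. Their means are $a'/m$ for images with label $\tau_x$ and $b'/m$ for the others. They are therefore positive with probability exactly $a/n$ or $b/n$. Each pair of graph nodes is decided at most once. So the procedure generates the ball in the balanced model, whose nodes correspond to the live nodes of depth at most $r$. We use the hints of those live nodes.

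The isomorphism type of the result depends only on $T'$, the hints, and which pairs satisfy $\varphi(x)=\varphi(x')$. All of these are determined by $\mathcal D$. ∎

We need the following special case of [21, Theorem 2]. Information is measured in nats.

**Proposition 3 ([21]).** *On a finite multigraph, let $X_u$ be independent fair signs. For each edge $e=uu'$ let $Y_e=X_uX_{u'}Z_e$, where the $Z_e$ are independent signs with means $\lambda_e$, independent of $X$. Open each edge independently with probability $\lambda_e^2$. Then for any nodes $\rho$ and $o$,*
$$I(X_\rho;X_o,Y)\le\Pr[\rho\text{ is joined to }o\text{ by an open path}]\cdot\log2 .$$

(The theorem bounds $I(X_\rho;X_o\mid Y)$. This is the same quantity, because $I(X_\rho;Y)=0$ by symmetry.)

**Lemma 7.** *Let $r=O(\log n)$, and let $t,h\ge0$ be integers with $t+h=r+1$. Then*
$$I(\tau_\rho;\mathcal D)=O\Big(p\,d^t\theta^h+\frac1n\sum_{j=0}^{h-1}d^{\,t+h-j}\theta^{2j}\Big).$$

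*Proof.* Condition on $T'$, the marks and the reliabilities, which are independent of $\tau_\rho$. Form a multigraph on the nodes of $T'$ and one extra node $o$, with three kinds of edges:

- the tree edges, with $\lambda_e=\lambda'$;
- an edge between any two nodes with equal marks, with $\lambda_e=1$;
- an edge from each node $x$ to $o$, with $\lambda_e=\delta_x$.

In the setting of Proposition 3, let $\Pi_x$ be the product of the $Y_e$ along the tree path from $\rho$ to $x$, and set $\tau_x=X_x\Pi_x$. Then $\tau_x$ equals $X_\rho$ times the product of the $Z_e$ along that path. Thus $\tau$ is the broadcast process and $\tau_\rho=X_\rho$.

For equal marks, $\tau_x\tau_{x'}$ is $\Pi_x\Pi_{x'}$ times the observation on the corresponding noiseless edge. The hint at $x$ can be realized as $\delta_x\tau_xZ_{xo}=\delta_x\Pi_xX_oY_{xo}$. So $\mathcal D$ is a function of $(X_o,Y)$. It remains to bound the unconditional probability that $\rho$ is joined to $o$.

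Condition instead on $T'$ and its open edges, which divide it into clusters. Let $\Gamma$ be the union of the clusters that contain a node of depth at most $t$. Call the other clusters *deep*, and let $\chi$ be the sum of their squared sizes.

If $\rho$ is joined to $o$, then for some $j\ge0$ there are nodes $x_0,x_1',x_1,\dots,x_j',x_j$ such that:

- $x_0\in\Gamma$;
- $x_i'$ and $x_i$ lie in one deep cluster, and these $j$ clusters are distinct;
- $k_{x_i'}=k_{x_{i-1}}$ for each $i$, and the edge $x_jo$ is open.

There are at most $|\Gamma|\chi^j$ sequences with the first two properties. Each has the third with probability $m^{-j}p$, because $x_i'$ is distinct from all earlier nodes of the sequence. If $\chi\le m/2$, the sum over $j$ is at most $2p|\Gamma|$. By Markov's inequality for $\chi$,
$$\Pr[\rho\text{ is joined to }o]\le2p\,\mathbb E|\Gamma|+\frac{2\,\mathbb E\chi}m .$$

The open subtree below a node of depth $i$ is a Galton–Watson tree with $\mathrm{Poisson}(d'\lambda'^2)$ offspring, run for $r+1-i$ generations. Here $d'\lambda'^2=\theta+O(1/n)$ and $r=O(\log n)$. Its size therefore has mean $O(\theta^{r+1-i})$ and second moment $O(\theta^{2(r+1-i)})$. Summing over the possible top nodes of clusters, and using $d>\theta$, gives
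$$\mathbb E|\Gamma|=O\Big(\sum_{i=0}^{t}d^i\theta^{r+1-i}\Big)=O(d^t\theta^h),\qquad \mathbb E\chi=O\Big(\sum_{i=t+1}^{r+1}d^i\theta^{2(r+1-i)}\Big).$$
Substituting these bounds proves the lemma. ∎

*Proof of Theorem 2.* Choose $w\to\infty$ with $w=o(\log n)$ and $r+1\le r^*-w$. Since $r^*\le r_3$, we have $d^r=o(n)$. By Lemmas 5 and 6 and Pinsker's inequality, it is enough to make the bound in Lemma 7 tend to zero.

If $\alpha\le\frac12$, take $t=0$ and $h=r+1\le r_1-w$. If $\alpha>\frac12$, use $r+1\le r_2-w$ to write $r+1=t+h$ with nonnegative integers
$$t\le(2\alpha-1)\log_dn,\qquad h\le(1-\alpha)\log_\theta n-w+2 .$$
In both cases $p\,d^t\theta^h=o(1)$ and $d^t\theta^{2h}=o(n)$.

The sum in Lemma 7 is geometric with ratio $\theta^2/d=d\lambda^4$. If the ratio is not 1, the sum is $O(d^r+d^t\theta^{2h})=o(n)$. If it is 1, the sum is $O(d^r\log n)$, which is $o(n)$ by assumption. ∎

## A When Neighborhoods Are Not Trees

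### A.1 Proof of Lemma 1

Estimates of this kind for smaller radii appear in [15]. Write $N_j=|L_j|$, $D_j=\sigma(L_j)$ and $U_j=U\setminus(L_1\cup\dots\cup L_j)$. Let $\mathbb E_j$ denote expectation given $L_0,\dots,L_j$.

We first bound the sizes. Every node has at most $\bar d=d(1+n^{-\eta})$ neighbors in $U$ in expectation. Hence $\mathbb EN_j\le\bar d^{\,j}=O(d^j)$, and for $s\ge0$,
$$\mathbb E_j\,e^{sN_{j+1}}\le\exp\big(\bar dN_j(e^s-1)\big).$$
Fix $j$, put $s_j=c\bar d^{-j}$, and define $s_{i-1}=\bar d(e^{s_i}-1)$. This is at most $\bar ds_i(1+s_i)$ when $s_i\le1$. Choose $c>0$ so small that $\prod_{i\ge0}(1+2cd^{-i})\le2$. Downward induction then gives $s_i\le2c\bar d^{-i}$, and so $\mathbb E\exp(cN_j/\bar d^{\,j})\le e^{2c}$.

It follows that $N_i\le d^i\log^2n$ for all $i\le h$, except with probability $n^{-\omega(1)}$. All variables below are polynomially bounded, so the exceptional event contributes negligibly to their moments.

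Define $\mu,\nu$ by $e^{-\mu-\nu}=1-a/n$ and $e^{-\mu+\nu}=1-b/n$. Then $\mu=d/n+O(n^{-2})$ and $\nu=d\lambda/n+O(n^{-2})$. The nodes $u\in U_j$ join $L_{j+1}$ independently with probabilities $P_j+\sigma_uQ_j$, where
$$P_j=1-e^{-\mu N_j}\cosh(\nu D_j),\qquad Q_j=e^{-\mu N_j}\sinh(\nu D_j).$$

Let $\epsilon=n^{-\eta}\log^2n$. When the size bounds hold through step $j$,
$$P_j=\frac{dN_j}n(1+O(\epsilon)),\quad Q_j=\frac{d\lambda D_j}n(1+O(\epsilon)),\quad |U_j|=n(1+O(\epsilon)),\quad \sigma(U_j)=O(\epsilon n).$$
Admissibility also gives
$$\frac{N_j|\sigma(U_j)|}n\le\frac{N_j}n\Big(\lambda^hn^{1-\eta}+\sum_{i\le j}|D_i|\Big)\le\epsilon\Big((d\lambda)^j+\sum_{i\le j}|D_i|\Big).$$
Consequently
$$\mathbb E_jN_{j+1}=|U_j|P_j+\sigma(U_j)Q_j=dN_j(1+O(\epsilon)),$$
$$\mathbb E_jD_{j+1}=|U_j|Q_j+\sigma(U_j)P_j=d\lambda D_j+O(\epsilon)\Big((d\lambda)^j+\sum_{i\le j}|D_i|\Big).$$
Both conditional variances are at most $aN_j$.

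Put $W_j=(d\lambda)^{-j}\sigma_xD_j$. Then $W_{j+1}-W_j$ is a martingale difference of variance $O(\theta^{-j})$ plus a drift. Since $d\lambda>1$, the drift has $L^2$ norm $O(\epsilon)(1+\max_{i\le j}\|W_i\|_2)$. As $h\epsilon\to0$, summing over $j$ yields
$$\max_{j\le h}\|W_j\|_2=O(1),\qquad \|W_h-W_j\|_2=O(\theta^{-j/2})+o(1).$$
The same argument gives $\|d^{-h}N_h-d^{-j}N_j\|_2=O(d^{-j/2})+o(1)$.

For fixed $j$, Poisson approximation shows that $(N_j,\sigma_xD_j)$ converges in law to its counterpart on the tree. Letting $n\to\infty$ and then $j\to\infty$ completes the proof. ∎

### A.2 Proof of Lemma 4

**The ball covers most of the giant component.** Take two specified nodes, and explore from each to depth $j=\lceil\frac12\log_dn\rceil+w$. Here $w\to\infty$ so slowly that $2j+1\le s-1$ and $w\le\log\log n$.

By Lemmas 1 and 2 with $\eta=1/10$, both frontiers have at least $d^{w/2}\sqrt n$ nodes with probability at least $\zeta^2-o(1)$. In that case they are w.h.p. joined by an edge. By (4), the probability that the two nodes are connected at all is $\zeta^2+o(1)$. So the expected number of pairs in $\mathcal C$ at distance more than $s-1$ is $o(n^2)$. In particular, w.h.p. all but $o(n)$ nodes of $\mathcal C$ have at least $\zeta n/2$ nodes within distance $s$.

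Let $B^-=H_{s-1}(z)$. By symmetry among the nodes and (4), the event $|B|\ge\zeta n/2$ implies, except with probability $o(1)$, that
$$|B|=(\zeta+o(1))n,\qquad |B\setminus B^-|=o(n),\qquad \sigma(B^-)=o(n),\qquad\sigma(B)=o(n). \tag{5}$$

**Robust recovery.** Theorem 1.1 of [9] states that for $\theta>1$ there are $\gamma>0$ and an algorithm $\mathcal A$, with output in $\{\pm1\}^n$, such that
$$\mathbb E\min_{G^\circ}|\langle\mathcal A(G^\circ),\sigma\rangle|=\Omega(n).$$
The minimum is over graphs obtained from $G$ by at most $\gamma|E(G)|$ edge additions and deletions. Fix any coins of $\mathcal A$ at their best value. Then for some $c>0$ there is a set $\mathcal S$ of pairs $(G,\sigma)$, of probability at least $c$, on which $|\langle\mathcal A(G^\circ),\sigma\rangle|\ge cn$ for every $G^\circ$ within $cn$ edits of $G$.

As noted in [9], robustness turns this into a high-probability statement. To see it, generate $G$ from $\sigma$ and independent pair variables with values "always an edge", "an edge if the labels agree" and "never an edge". Let $J$ be the least number of label and edge changes that take $(G,\sigma)$ into $\mathcal S$.

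Resampling a pair variable changes $J$ by at most 1, and does so with probability $O(1/n)$. Resampling $\sigma_u$ changes $J$ by at most one plus the number of pairs at $u$ not marked "never". The Efron–Stein inequality gives $\operatorname{Var}J=O(n)$. Since $\Pr[J=0]\ge c$, we have $J=o(n)$ w.h.p. Thus w.h.p.
$$|\langle\mathcal A(G^\circ),\sigma\rangle|\ge cn/2\quad\text{for every }G^\circ\text{ within }cn/2\text{ edits of }G. \tag{6}$$

**The procedure.** Let $E$ be the set of nodes of $H$ outside $B$. Sample fresh fair labels $\sigma'$ on $E$ and a fresh block model graph $H'$ on $E$, with edge probabilities $a/n$ and $b/n$. Let $G^\circ$ be the disjoint union of $B$, $H'$ and the deleted nodes, the last being isolated. Compute $\hat x=\mathcal A(G^\circ)$, and output
$$\xi_u=\frac12\Big(\hat x_u-\frac1{|B|}\sum_{u'\in B}\hat x_{u'}\Big),\qquad u\in B .$$
The names required by $\mathcal A$ can be assigned at random, by exchangeability.

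For the analysis, condition on $B$ and its labels, and assume (5). The true labels on $E$ are i.i.d. with mean $O(|\sigma(B^-)|/n)=o(1)$, and the pairs inside $E$ are unexamined. We can therefore couple $(\sigma',H')$ with $(\sigma_E,H[E])$ so that w.h.p. they differ in $o(n)$ labels and $o(n)$ edges. The conditional law of $(\sigma',H')$ still depends only on $E$.

Every edge between $B$ and $E$ meets $B\setminus B^-$. The sum of the squared degrees has expectation $O(n)$, so by Cauchy–Schwarz there are w.h.p. only $o(n)$ such edges. Hence $G^\circ$ is within $o(n)$ edits of the full block model graph, and (6) applies.

**The simulated part contributes nothing.** It remains to show that $\langle\hat x_E,\sigma'\rangle=o(n)$ w.h.p. We use the second-moment argument of [4]. Let $\mathbb Q$ be the Erdős–Rényi law on $E$ with edge probability $d/n$. Let $\mathcal L_{\sigma'}$ be the likelihood ratio of $H'$ given $\sigma'$ with respect to $\mathbb Q$, and put $\phi_{uu'}=\mathbb E_{\sigma'}[\sigma'_u\sigma'_{u'}\mathcal L_{\sigma'}]$. Under our conditioning $\hat x$ is a function of $H'$, so
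$$\mathbb E\langle\hat x_E,\sigma'\rangle^2\le\sum_{u,u'\in E}\mathbb E_{\mathbb Q}|\phi_{uu'}|\le n\Big(\sum_{u,u'\in E}\mathbb E_{\mathbb Q}\,\phi_{uu'}^2\Big)^{1/2}.$$

Let $\beta$ be the coordinatewise product of two independent copies of $\sigma'$, and let $R=\sum_{u\in E}\beta_u$. Direct computation gives
$$\sum_{u,u'\in E}\mathbb E_{\mathbb Q}\,\phi_{uu'}^2=\mathbb E\Big[R^2\prod_{\{u,u'\}\subseteq E}\Big(1+\frac{\theta\beta_u\beta_{u'}}{n-d}\Big)\Big]\le\mathbb E\Big[R^2\exp\frac{\theta R^2}{2(n-d)}\Big].$$
We have $\Pr[|R|>x]\le2e^{-x^2/(2|E|)}$ and $\theta|E|/n\to\theta(1-\zeta)<1$, so the last expectation is $O(n)$. Hence $\mathbb E\langle\hat x_E,\sigma'\rangle^2=O(n^{3/2})$.

Combining this with (6) gives $|\langle\hat x_B,\sigma_B\rangle|\ge(c/2-o(1))n$ w.h.p. Since $\sigma(B)=o(n)$, it follows that $|\langle\xi,\sigma_B\rangle|\ge(c/4-o(1))n$. The lemma holds with $c_1=c/5$. ∎
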